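# Exact steering of an unknown linear stochastic system to a final probability distribution, and holding it there

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steering of a continuous-time, time-invariant linear stochastic system whose drift, input and noise matrices are all unknown. The state is observed and the controller may randomize, but it has no prior data and no bounds on the coefficients. The target belongs to a class of smooth, rapidly decaying densities that contains all nondegenerate Gaussians, their finite mixtures, and certain densities of compact support. For any horizon we construct a single control law under which the final state has *exactly* the target density, for every controllable system of the given dimensions, every noise channel and every initial distribution. The expected energy is finite if the initial distribution has a moment of sufficiently high order.

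We then turn to the stationary problem, assuming that the input matrix is known and the target is positive. A single control law reaches the target and keeps it exactly at all later times, for every controllable system on which a model-based controller of finite power could keep it. Its power can be made arbitrarily close to the model-based minimum, uniformly over bounded sets of systems, and uniformly over all systems for a Gaussian target. An example with inertial particles illustrates the results.

## I. Introduction

Suppose that all we know about the system $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, is that it is controllable. Bringing it to a given point at time $T$ is still easy. A short experiment reveals $A$ and $B$, and the rest of the interval is used to steer. Now add noise,

$$dx=(Ax+Bu)\,dt+B_1\,dw, \tag{1}$$

and replace the target point by a target distribution. Chen, Georgiou and Pavon [1], [2] showed that, when the model is known, controllability suffices to reach any nondegenerate Gaussian, whatever $B_1$ may be. They also showed that keeping a Gaussian in place requires its covariance to satisfy a Lyapunov-like equation. When the model is unknown, the two-step procedure breaks down. No experiment of finite energy determines $(A,B)$, and a controller tuned to an estimate generally produces the wrong distribution.

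We show that exact steering is nevertheless possible. Where [1] provides a controller for each controllable system, Theorem 1 provides one controller for all of them, and the target need not be Gaussian. Theorem 2 does the same for holding a distribution, when $B$ is known. The estimation error is never eliminated. Instead, its effect on the final distribution is cancelled by randomizing over a sequence of controllers, each of which aims at the error left by the preceding ones.

Stationary covariance assignment goes back to Hotz and Skelton [3]. For known models, the reachability theory of [1] has been developed for time-varying systems in [4], and an algorithm for non-Gaussian steering with distinct noise and control channels is given in [5]. For unknown models the closest work is the data-driven covariance steering of Pilipovsky and Tsiotras [6], [7]; see also [8]. It designs discrete-time controllers from previously collected data, and with noisy data its guarantees are bounds that hold with high probability. In [9] the unknown parameters are instead treated as random. Our requirement is an equality of distributions for each system separately, achieved along a single trajectory. In this respect it resembles Mårtensson's universal stabilization [10], with a deadline and a prescribed law in place of asymptotic convergence.

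Several ideas come from elsewhere. Mixing approximations so that each corrects a residual is the principle of the Bernoulli factory [11], [12]. Trading derivatives in the parameter for accuracy is the principle of iterative bias reduction [13]. Exactly Gaussian estimates of a scalar drift parameter are classical in sequential analysis [14, Ch. 17]. The holding controller is a thermostat of Nosé–Hoover type [15], whose ability to absorb an unknown parameter was observed in [16]; see also [17].

Section II states the results. Section III constructs an approximate controller whose error is small uniformly over all systems. Section IV makes it exact and treats the stationary problem. Section V contains the example, and the Appendix proves two auxiliary lemmas.

## II. Steering without a model

In (1) the matrices are constant, $w$ is a standard Wiener process of any dimension, independent of $x(0)$, and $Q:=B_1B_1'$. A *control law* is a measurable rule that determines $u(t)$ from $\{x(s):s\le t\}$ and from a random seed independent of $(x(0),w)$. We write $\theta=[A\ B]$ and let $\Theta$ be the open set of controllable pairs. Norms of vectors and matrices are Euclidean.

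**Definition.** A smooth probability density $\mu$ is *regular* if it decays faster than every power of $|x|$ and, for every multi-index $\alpha$ and every $\sigma\in(0,1)$,
$$|\partial^\alpha\mu|\le C_{\alpha,\sigma}\,\mu^{1-\sigma}.$$

Examples, after normalization, are $e^{-V}$ for any polynomial $V\ge c|x|-C$ with $c>0$, and the bump $\exp(-1/(1-|x|^2))$ on the unit ball. Regularity is preserved by invertible affine maps, tensor products and finite mixtures.

### A. Finite horizon

**Theorem 1.** *Fix $n,m\ge1$, $T>0$, $\gamma>0$ and a regular density $\mu$ on $\mathbb R^n$. There is a control law on $[0,T]$, which also reports a matrix $\tilde\theta$ at time $T$, such that the following hold for every $\theta\in\Theta$, every $B_1$ and every distribution of $x(0)$.*

1. *The closed loop has a unique strong solution, and almost surely $u$ consists of finitely many smooth bounded pieces.*
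2. *The state $x(T)$ has density $\mu$.*
3. *The entries of $\tilde\theta-\theta$ are independent $\mathcal N(0,\gamma)$ variables, and $x(0)$, $x(T)$, $\tilde\theta$ are independent.*
4. *$\mathbb E\int_0^T|u|^2dt\le C\,(1+\mathbb E|x(0)|^q)$. Here $q$ depends only on $n,m$, while $C<\infty$ depends on the system and on $T,\gamma,\mu$.*

For instance, taking $\mu$ to be a bump places the final state in a prescribed small ball with probability one.

The class $\Theta$ cannot be enlarged. If $v\neq0$ is orthogonal to the range of $\mathcal C:=[B,AB,\dots,A^{n-1}B]$, then $v'x(T)$ depends on $x(0)$ and not on $u$. Nor can a law $u=-K(t)x$ with a preassigned gain do the job, since replacing $A$ by $A+aI$, $a>0$, strictly increases any nonzero finite value of $\mathbb E|x(T)|^2$.

Theorem 1 concerns feasibility. We do not claim that its energy is close to optimal.

### B. Infinite horizon

Fix $B\ne0$ and a positive regular density $\mu$. A feedback $u=v(x)$ leaves $\mu$ formally invariant when

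$$\operatorname{div}(\mu Bv)=F_{A,Q}:=\tfrac12\sum_{i,j}Q_{ij}\partial_i\partial_j\mu-\operatorname{div}(\mu Ax). \tag{2}$$

Let $\mathcal V$ be the linear space of pairs $(A,Q)$, with $Q$ symmetric, for which (2) has a distributional solution $v\in L^2(\mu)$. Let $J^*(A,Q)$ be the least value of $\int|v|^2\mu$ among such solutions.

**Theorem 2.** *Fix $B$ and $\mu$ as above.*

1. *Suppose an adapted control of finite expected energy, possibly designed from the model, keeps $x(t)\sim\mu$ on an interval of positive length. Then $(A,Q)\in\mathcal V$, and the mean power on that interval is at least $J^*(A,Q)$.*
2. *For every $T,\epsilon>0$ there is a control law on $[0,\infty)$, depending only on $B,\mu,T,\epsilon$, with the following property. Whenever $(A,B)$ is controllable and $(A,Q)\in\mathcal V$, for every initial distribution and all $t\ge T$,*
$$x(t)\sim\mu,\qquad \mathbb E|u(t)|^2\le J^*(A,Q)+\epsilon\,(1+|A|^2+|Q|^2).$$
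*On $[0,T]$ the energy bound of Theorem 1 holds.*
3. *If $\mu=\mathcal N(0,\Sigma)$, then $(A,Q)\in\mathcal V$ if and only if*
$$A\Sigma+\Sigma A'+Q+BX'+XB'=0 \tag{3}$$
*has a solution $X$. In this case the power bound in part 2 can be taken to be $J^*(A,Q)+\epsilon$.*

Equation (3) is the condition of [1]. Ignorance of $A$ and $B_1$ thus imposes no further restriction on the distributions that can be held. Whether knowledge of $B$ can also be dropped in Theorem 2 is left open.

## III. Approximate steering

### A. Statement

Put $t_0=\max\{T/2,T-1\}$ and $u=0$ on $[0,t_0]$. The quadratic variation of $x$ on this interval reveals $Q$. Let $p=\operatorname{rank}Q$, choose measurably $D\in\mathbb R^{n\times p}$ with $DD'=Q$, and set $D^+=(D'D)^{-1}D'$. With $\varphi=(x',u')'$, equation (1) reads
$$dx=\theta\varphi\,dt+D\,dW,$$
where $W=D^+B_1w$ is a standard Wiener process. If $p=0$, integrals over $\mathbb R^{p\times(n+m)}$ below are evaluations at a point.

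We condition on the past up to $t_0$ and treat $Q$ and $x(t_0)$ as given. All constructions are Borel in these data. Define
$$Y(t)=\int_{t_0}^tD^+dx\,\varphi',\qquad G(t)=\int_{t_0}^t\varphi\varphi'\,ds.$$
Itô integrals of observed signals can be computed path by path [18], hence without knowing $\theta$.

Our inputs are concatenations of open-loop pieces. Up to any stopping time preceded by finitely many pieces the solution is unique. By Girsanov's theorem, localized in $|\varphi|$, the likelihood ratio of $\theta+D\Delta$ relative to $\theta$ up to that time is

$$\exp\Big(\langle\Delta,\,Y-D^+\theta G\rangle-\tfrac12\operatorname{tr}(\Delta G\Delta')\Big). \tag{4}$$

The *outcome* of a control law is
$$y=(y_1,y_2)=(x(T),\,\tilde\theta-\theta)\in\mathbb R^N,\qquad N=n+n(n+m).$$
For a Borel function $g$ on $\Theta\times\mathbb R^N$, the symbol $\partial^\alpha g$ denotes a partial derivative of $g(\theta+D\Delta,y)$ in $(\Delta,y)$ at $\Delta=0$. Set
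$$\|g\|_j=\max_{|\alpha|\le j}\ \sup_{\Theta\times\mathbb R^N}|\partial^\alpha g|.$$
Finiteness of this norm is understood to include continuity of the derivatives in $(\Delta,y)$.

**Proposition 3.** *Let $M\ge2$ be even and $R\ge1$. Let $g(\theta,\cdot)$, $\theta\in\Theta$, be probability densities vanishing outside one compact set $U\subset\{|y|\le R\}$, with $\|g\|_M<\infty$ and $\|g\|_{M/2}\le R$. There is a control law on $[t_0,T]$, almost surely with finitely many smooth bounded pieces, whose outcome under each $\theta\in\Theta$ has a density $\hat g(\theta,\cdot)$ with the following properties.*

*(a) $\|\hat g-g\|_j\le R^{-1}\|g\|_{j+1}$ for $j<M$, and $\|\hat g-g\|_M\le5\|g\|_M$.*

*(b) Let $d_U(y)=\inf\{|y_2-z_2|:z\in U,\ |y_1-z_1|\le1/R\}$, with $\inf\emptyset=\infty$. If $d_U(y)\ge1/R$ and $|\alpha|\le M$, then*
$$|\partial^\alpha\hat g(\theta,y)|\le R^{-1}e^{-R^3d_U(y)^2}\|g\|_M .$$

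*(c) The expected energy is at most $C(\theta,Q,T,M)\,(R^b+|x(t_0)|^q)$, where $q=q(n,m,M)$ and $b=2(N+2)(8n+13)$.*

It is essential that (a) and (b) are uniform over $\Theta$, and that $b$ does not depend on $M$. The proof occupies the rest of this section.

### B. The control law

The law is a succession of *trials*, each with an integer *size* $P$. A trial either runs to time $T$, in which case it is *accepted*, or raises an *alarm* strictly before $T$, in which case a new trial starts.

The letter $c$ denotes exponents depending only on $n,m,M$, which may change from line to line. After these we fix a sufficiently large exponent $\kappa$, and then a sufficiently large minimal size $P_*$. Constant factors are absorbed into powers of $P$.

Let
$$\rho(\theta)=e^{|\theta|^2}+1/\det(\mathcal C\mathcal C'),\qquad \Theta_P=\{\theta\in\Theta:\rho(\theta)\le P\}.$$
On $\Theta_{4P}$ we have $|\theta|\le P$. There the functions $\rho$, $(\mathcal C\mathcal C')^{-1}$ and $e^{As}$, $|s|\le1$, are bounded by $P^c$, together with their derivatives up to order $M$. In particular, the $P^{-c}$-neighborhoods of $\Theta_P$ and $\Theta_{3P}$ lie in $\Theta_{2P}$ and $\Theta_{4P}$, respectively. Let $\chi$ be a fixed smooth $[0,1]$-valued function of $\rho/P$, equal to $1$ on $\Theta_{2P}$ and to $0$ off $\Theta_{3P}$.

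We use a classical steering formula [19]. Let $C_0,\dots,C_{n-1}$ be the block rows of $\mathcal C'(\mathcal C\mathcal C')^{-1}$, so that $\sum_lA^lBC_l=I$. Let $\beta_h$ be a fixed smooth bump, rescaled to have support in $(0,h)$ and integral one. Integration by parts shows that

$$u(s)=\sum_{l=0}^{n-1}\frac{d^l}{ds^l}\Big[\beta_h(s)\,C_l\,e^{A(s-h)}\big(x_{\rm f}-e^{Ah}x_{\rm i}\big)\Big] \tag{5}$$

takes the noiseless system from $x_{\rm i}$ to $x_{\rm f}$ in time $h$. For $h\le1$ and parameters in $\Theta_{3P}$, this input and its parameter derivatives are bounded by $P^ch^{-n}(|x_{\rm i}|+|x_{\rm f}|)$. A time derivative costs one more factor $h^{-1}$.

A trial starting at time $t$, with $\tau=T-t\le1$, has as its size the least integer satisfying

$$P\ge\max\big\{P_*,\ R^{2(N+2)/\kappa},\ \tau^{-1},\ |x(t)|,\ |D|,\ |D^+|,\ |Y(t)|,\ |G(t)|\big\} \tag{6}$$

that is also at least twice the size of the previous trial, if there was one. We measure time $s\in[0,\tau]$ from the start of the trial and set
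$$\delta=P^{-\kappa},\qquad L=\delta^{-4n-6},\qquad s_j=\tau(1-2^{-j}),\qquad j_*=\lceil4\log_2(1/\delta)\rceil .$$
Note that $R^{N+2}\le\delta^{-1/2}$. We also use a threshold $H=P^{2c_0+1}$, with $c_0$ fixed in Section III-C. A trial has three components.

**Probing.** On $[0,s_1]$ apply $u=Lu^0$, where $u^0$ is the polynomial input of Lemma 5. Raise the alarm if $G_1=\int_0^{s_1}\varphi\varphi'ds$ is singular. Otherwise draw a standard Gaussian $p\times(n+m)$ matrix $\Gamma$ and form the perturbed least-squares estimate
$$\vartheta=\Big(\int_0^{s_1}dx\,\varphi'\Big)G_1^{-1}+L^{-1}D\Gamma .$$
Thus

$$\vartheta=\theta-L^{-1}D\eta,\qquad \eta=-L\Big(\int_0^{s_1}dW\varphi'\Big)G_1^{-1}-\Gamma. \tag{7}$$

Raise the alarm with probability $1-\chi(\vartheta)$. Otherwise draw $z=(z_1,z_2)$ from $g(\vartheta,\cdot)$.

**Steering.** Use (5) with the model $\vartheta$. On $[s_1,s_2]$ steer from $x(s_1)$ toward $0$. On $[s_2,s_{j_*}]$ put $u=0$. On $[s_{j_*},\tau]$ steer from $x(s_{j_*})$ toward $z_1$. If the trial is accepted, report $\tilde\theta=\vartheta+z_2$.

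**Monitoring.** Compute the residual and its iterated integral,
$$V(s)=D^+\Big(x(s)-x(0)-\int_0^s\vartheta\varphi\Big),\qquad Z(s)=\Big(V(s),\ H^{-1}\int_0^sdV\,V'\Big).$$
On $[0,s_1]$ these are polynomials in $\vartheta$ with observed coefficients, and they are evaluated at time $s_1$. A *violation* is a time $s\in[s_j,s_{j+1}]$, $j\ge0$, at which
$$|Z(s)-Z(s_j)|\ge H2^{-j/4}.$$
Raise the alarm at the first violation, or at $s_1$ if that violation came earlier.

Until the first violation, summing a geometric series gives

$$|Z(s)-Z(s_j)|\le7H2^{-j/4}\qquad(s\ge s_j). \tag{8}$$

By (7), $dx=\vartheta\varphi\,ds+D\,dV$. We may therefore regard the trajectory as a function of $(\vartheta,z,Z)$. Write $\mathcal O(X)$ for a quantity bounded by $P^cX$ together with its derivatives up to order $M$ in $(\vartheta,z)$, taken at fixed $Z$. Let $\varphi^0$ be the trajectory of the model $\vartheta$ under the above inputs when the initial state, $z$ and $V$ vanish and the probing amplitude is $1$.

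**Lemma 4.** *Let $\vartheta\in\Theta_{3P}$ and $|z|\le R$. Until the first violation,*
$$\frac{\varphi}{L}=\varphi^0+\mathcal O(\delta),\qquad \frac1L\int_0^sdV\varphi'=\int_0^sdV\varphi^{0\prime}+\mathcal O(\delta),$$
*where the leading terms are $\mathcal O(1)$ and independent of $z$. If there is no violation on $[0,s_1]$, then $G_1\ge P^{-c}L^2I$. If there is none at all, then $x(\tau)=z_1+\xi_1$, where $\xi_1=\mathcal O(\delta)$ does not depend on $z$.*

*Proof.* By linearity $\varphi=L\varphi^0+\varphi^1$, where $\varphi^1$ is the trajectory without probing. The function $\varphi^1-(DV,0)$ is $C^1$ on each of the four input intervals.

By (5), (6) and (8), this function and its time derivative are $\mathcal O(1)$ before $s_{j_*}$. The last interval has length at least $\delta^4/(2P)$, and $|z|\le1/\delta$. On that interval both are therefore $\mathcal O(\delta^{-4n-5})=\mathcal O(L\delta)$. This proves the first expansion.

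For the second, the term $\int dV\,V'D'$ is controlled by (8), and all other terms can be integrated by parts. The bound on $G_1$ follows from the first expansion and Lemma 5.

Finally, with $A$ taken from $\vartheta$,
$$\xi_1=\int_{s_{j_*}}^\tau e^{A(\tau-s)}D\,dV(s).$$
Integrate by parts and use $|V(s)-V(s_{j_*})|\le7H\delta$. ∎

### C. Termination and energy

By Lemma 4, $|u|\le P^cL$ throughout a trial, whatever the true system is. A trial therefore uses energy at most $P^{\kappa(8n+13)}$.

Suppose first that $\theta\in\Theta_P$. Consider the event on which $|\Gamma|\le P$ and both $|W|$ and $|\int dW\,W'|$ stay below $P$ on $[0,s_1]$, with $W$ measured from the start of the trial. Its complement has probability at most $C_rP^{-r}$ for every $r$.

On this event, the argument of Lemma 4 applies on $[0,s_1]$ with $(\theta,W)$ in place of $(\vartheta,V)$. Together with (7) and $V=W+\eta\int\varphi/L$, it shows that $G_1$ is invertible and that
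$$|\eta|,\quad |V|,\quad \Big|\int dV\,V'\Big|\ \le P^{c_0}\qquad\text{on }[0,s_1].$$
The exponent $c_0$ does not involve $H$. We fix it, large enough that also $|\varphi^0|\le P^{c_0}$ for all models in $\Theta_{3P}$. On this event $\vartheta\in\Theta_{2P}$, and no alarm is raised at $s_1$.

After $s_1$ and until the alarm, $dV=dW+\eta\varphi\,ds/L$, with $|\varphi|\le2P^{c_0}L$ and $|V|\le7H$. Hence $Z$ has a bounded diffusion coefficient and a drift of size at most $16P^{c_0}|\eta|$. Whenever

$$16P^{c_0}|\eta|\,2^{-j}\le\tfrac12H2^{-j/4}, \tag{9}$$

the Burkholder–Davis–Gundy inequality bounds the conditional probability of a first violation in $[s_j,s_{j+1}]$ by $C_r(H2^{j/4})^{-r}$. Condition (9) holds for all $j\ge1$ if $|\eta|\le P^{c_0}$. Consequently

$$\mathbb P_\theta(\text{alarm})\le C_rP^{-r}\quad\text{for every }r,\text{ provided }P\ge\rho(\theta). \tag{10}$$

Now let $\theta\in\Theta$ be arbitrary. If the trial continues past $s_1$, then $|\eta|\le LP(|\theta|+P)$. So (9) holds once $2^j$ exceeds $C(\theta)$ times a fixed power of $P$. Every moment of the reciprocal of the time left at an alarm is therefore bounded by a polynomial in $P$.

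The same is true of $x$, $Y$ and $G$ at the alarm, since the input is bounded by $P^cL$. Hence it is true of the size $P^+$ of the next trial. For $P\ge\rho(\theta)$ we combine this with (10) by the Cauchy–Schwarz inequality. The remaining values of $P$ form a bounded set. We obtain, for all $P$ and $r$,
$$\mathbb E_\theta\big[(P^+)^r;\ \text{alarm}\ \big|\ \text{past}\big]\le C(\theta,Q,r).$$

The successive sizes satisfy $P_i\ge2^i$, so $P_i^r\le2^{-i}P_i^{r+1}$. Summing over the trials that occur gives
$$\mathbb E_\theta\sum_iP_i^r\le P_0^r+C(\theta,Q,r+1).$$
Thus there are almost surely finitely many trials, and the last one is accepted. Taking $r=q:=\kappa(8n+13)$ and using (6) proves (c).

### D. The distribution of the outcome

Consider one trial, conditionally on its past. Let $\Omega_0$ be the event that a standard Wiener process, used as $V$, has no violation. This event does not depend on $\theta$, $\vartheta$ or $z$.

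Let $\mathfrak n$ be the standard Gaussian density on $\mathbb R^{p\times(n+m)}$, and put
$$S_1=\int_0^{s_1}dV\varphi',\qquad S_\tau=\int_0^\tau dV\varphi',\qquad G_\tau=\int_0^\tau\varphi\varphi'ds .$$
Given the probing data, the density of $\eta$ is $\mathfrak n(LS_1G_1^{-1})$, where $V$ is formed with $\vartheta=\theta-D\eta/L$.

Now freeze $\eta$ and $z$, and use (4) to change the true parameter from $\theta$ to $\vartheta$. Under the new measure $V$ is a Wiener process. By Lemma 4, an accepted trial has outcome $z+\xi$, where
$$\xi=(\xi_1,\,-D\eta/L)$$
does not depend on $z$. The sub-probability density of an accepted outcome under $\theta$ is therefore

$$a(\theta,y)=\int d\eta\ \chi(\vartheta)\ \mathbb E\big[1_{\Omega_0}\,\Phi(y-\xi)\,g(\vartheta,y-\xi)\big], \tag{11}$$

where $\vartheta=\theta-D\eta/L$, the expectation is over the Wiener process $V$, and
$$\Phi(z)=\mathfrak n(LS_1G_1^{-1})\,\exp\Big(\big\langle\eta,\tfrac{S_\tau}{L}\big\rangle-\tfrac12\operatorname{tr}\big(\eta\tfrac{G_\tau}{L^2}\eta'\big)\Big).$$
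Formula (11) holds for *every* $\theta\in\Theta$, yet it involves only trajectories of models in $\Theta_{3P}$. This is the source of the uniformity.

Put $\bar\Phi=\int\Phi(z)g(\vartheta,z)\,dz$, and let $\pi(\theta)=\int a(\theta,y)\,dy$ be the acceptance probability. The *defect* $\mathfrak d=a-\pi g$ equals

$$\mathfrak d(\theta,y)=\int d\eta\ \chi(\vartheta)\ \mathbb E\Big[1_{\Omega_0}\big(\Phi(y-\xi)g(\vartheta,y-\xi)-\bar\Phi\,g(\theta,y)\big)\Big]. \tag{12}$$

We claim that

$$\begin{aligned}(1+|\theta|)^M|\partial^\alpha\mathfrak d|&\le P^c\delta R^{N+1}\|g\|_{|\alpha|+1}&&(|\alpha|<M),\\ |\partial^\alpha\mathfrak d|&\le\big(4\pi(\theta)+P^c\delta R^{N+1}\big)\|g\|_M&&(|\alpha|=M).\end{aligned} \tag{13}$$

We differentiate (12) at fixed $\eta$ and $Z$. Lemma 4 gives
$$|\partial^\alpha\Phi|\le P^c(1+|\eta|)^{2M}\Phi,\qquad \Phi\le\exp\big(P^c|\eta|-P^{-c}|\eta|^2\big),$$
which justifies differentiation under the integral. On the support of the integrand, $1+|\theta|\le2P(1+|\eta|)$.

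Integration in $z$ contributes a factor $CR^N$. In a product of two derivatives of $g$ of total order at most $M$, one factor has order at most $M/2$ and is bounded by $R$. These two observations account for the factor $R^{N+1}$ in (13).

*Large $\eta$.* Choose $c_1$ so that

$$\Phi\le\exp(-2P^{-c_1}|\eta|^2)\le e^{-|\eta|}\exp(-P^{-c_1}|\eta|^2)\qquad\text{for }|\eta|\ge P^{c_1}. \tag{14}$$

The integral of $(1+|\eta|)^{3M}e^{-|\eta|}$ over this region is at most $\delta$, since $P\ge P_*$. The region therefore contributes at most $P^c\delta R^{N+1}\|g\|_{|\alpha|}$ to $(1+|\theta|)^M|\partial^\alpha\mathfrak d|$, for all $|\alpha|\le M$.

*Small $\eta$.* For $|\eta|<P^{c_1}$ we have $\xi=\mathcal O(\delta)$, and the segment from $\vartheta$ to $\theta$ lies in $\Theta_{4P}$. The leading terms in Lemma 4 do not depend on $z$, so
$$\Phi(z)=\Phi(0)(1+\lambda(z)),\qquad\lambda=\mathcal O(\delta),\qquad|\lambda|\le\tfrac12 .$$
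The integrand of (12) is $1_{\Omega_0}\chi(\vartheta)\Phi(0)\Psi$, where
$$\Psi=\big(1+\lambda(y-\xi)\big)g(\vartheta,y-\xi)-\Big(1+\int\lambda(z)g(\vartheta,z)\,dz\Big)g(\theta,y).$$

Up to an error of at most $P^c\delta R^{N+1}\|g\|_{|\alpha|}$, the derivative $\partial^\alpha\Psi$ equals
$$(\partial^\alpha g)(\vartheta,y-\xi)-(\partial^\alpha g)(\theta,y).$$
This difference is at most $P^c\delta\|g\|_{|\alpha|+1}$ if $|\alpha|<M$, and at most $2\|g\|_M$ if $|\alpha|=M$.

Derivatives of $\chi(\vartheta)\Phi(0)$ are bounded by $P^c1_{\Theta_{3P}}(\vartheta)\Phi(0)$. Moreover,
$$\int d\eta\ 1_{\Theta_{3P}}(\vartheta)\,\mathbb E[1_{\Omega_0}\Phi(0)]\le1,\qquad\int_{|\eta|<P^{c_1}}d\eta\ \chi(\vartheta)\,\mathbb E[1_{\Omega_0}\Phi(0)]\le2\pi(\theta).$$
The first integral is the acceptance probability of a trial with $z=0$ and with $\chi$ replaced by the indicator. The second bound follows from $\Phi(0)\le2\bar\Phi$. Leibniz's rule now yields (13).

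*Tails.* Suppose $d_U(y)\ge1/R$. The integrand of (11) and its derivatives vanish unless $y-\xi\in U$. Since $|\xi_1|\le1/R$, this requires $|\eta|\ge L\,d_U(y)/P\ge P^{c_1}$. The last factor in (14) is then at most $e^{-R^3d_U(y)^2}$. Hence

$$(1+|\theta|)^M|\partial^\alpha a(\theta,y)|\le P^c\delta\,e^{-R^3d_U(y)^2}\|g\|_M\qquad(|\alpha|\le M). \tag{15}$$

*Summation over trials.* Let $E_P$ be the event that a trial of size $P$ is started. There is at most one such trial, and we denote its functions by $a_P,\pi_P,\mathfrak d_P$. Since exactly one trial is accepted,
$$\hat g=\sum_P\mathbb E_\theta[1_{E_P}a_P],\qquad\sum_P\mathbb E_\theta[1_{E_P}\pi_P]=1,\qquad\hat g-g=\sum_P\mathbb E_\theta[1_{E_P}\mathfrak d_P].$$

To differentiate a term we must also differentiate the law of the past, that is, the likelihood ratio (4) at the start of the trial. By (6), its derivatives at $\Delta=0$ are bounded by $P^c(1+|\theta|)^M$ on $E_P$. The weights in (13) and (15) absorb the dependence on $\theta$. For $\kappa$ large,
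$$P^c\delta R^{N+1}\le P^{c-\kappa/2}R^{-1}\le P^{-2}R^{-1}.$$
Summing over $P\ge2$ proves (a) and (b), with the terms $4\pi_P$ adding up to $4$.

The differentiated series converge locally uniformly, so the derivatives of $\hat g$ exist and are continuous. At order $M$ this uses Dini's theorem for the series $\sum_P\mathbb E_\theta[1_{E_P}\pi_P]=1$. Proposition 3 is proved. ∎

## IV. Exact steering

### A. Finite interval: proof of Theorem 1

Let $\nu=\mu\otimes\mathcal N(0,\gamma I)$, a regular density on $\mathbb R^N$. We shall find probabilities $p_k$, independent of the system, and families $g_k$ such that

$$\sum_{k\ge0}p_k\,\hat g_k(\theta,\cdot)=\nu\qquad\text{for every }\theta\in\Theta. \tag{16}$$

Set
$$\ell=2b,\qquad M=4\ell+2,\qquad\varepsilon_k=16^{-k}\max\nu,\qquad R_k=16^{k/\ell}R_0,$$
where $R_0$ will be large. We write $X_k\lesssim X_k'$ if $X_k\le C_\sigma16^{\sigma k}X'_k$ for every $\sigma>0$. All constants are independent of $k$, $R_0$, $Q$ and $x(t_0)$.

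*Layers.* Fix a smooth, concave, nondecreasing $\zeta$ with $\zeta(s)=s$ on $[0,1]$ and $\zeta=2$ on $[3,\infty)$. Put
$$\nu_k=\varepsilon_k\zeta(\nu/\varepsilon_k)-\varepsilon_{k+1}\zeta(\nu/\varepsilon_{k+1}),\qquad p_k=\int\nu_k .$$
Then $\nu_k\ge0$ by concavity, $\sum_k\nu_k=\nu$, and $\nu_k$ vanishes outside $U_k=\{\nu\ge\varepsilon_{k+1}\}$. Also

$$\nu_k\ge\varepsilon_k/8\quad\text{on }\{\nu\ge\varepsilon_k/4\}. \tag{17}$$

Derivatives of $\zeta(\nu/\varepsilon_k)$ are supported in $\{\nu\le3\varepsilon_k\}$, where regularity gives $|\partial^\alpha\nu|\lesssim\varepsilon_k$. In addition, $\nu_k\le(2\varepsilon_k)^{1-\sigma}\nu^\sigma$ for $0<\sigma<1$. Together with (17), these facts give

$$\|\nu_k\|_M\lesssim\varepsilon_k,\qquad \varepsilon_k/C\le p_k\lesssim\varepsilon_k. \tag{18}$$

*Tails.* We claim that for $R_0$ large and all $k$, with $d_{U_k}$ defined using $R_k$,

$$\nu(y)\le\varepsilon_{k+1}/2\quad\Longrightarrow\quad d_{U_k}(y)\ge1/R_k\quad\text{and}\quad e^{-R_k^3d_{U_k}(y)^2}\le\nu(y)^4. \tag{19}$$

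Both the radius of $U_k$ and $1+|\log\varepsilon_{k+1}|$ are $\lesssim1$, hence at most $R_k^{1/2}$. Let $z\in U_k$ with $|y_1-z_1|\le1/R_k$, and put $r=|y_2-z_2|$. Regularity makes $\nu^{1/\ell}$ Lipschitz, so $\nu(y_1,z_2)\ge\frac34\varepsilon_{k+1}$ for large $R_0$. Since the second factor of $\nu$ is Gaussian,
$$\log\frac{3\varepsilon_{k+1}}{4\nu(y)}\le\frac{rR_k^{1/2}+r^2}{\gamma}.$$
The left side is at least $\log\frac32$, which forces $r\ge1/R_k$. It follows that
$$\log\frac1{\nu(y)}\le\big(R_k^{1/2}+2/\gamma\big)R_k^2r^2\le\tfrac14R_k^3r^2.$$
Taking the infimum over $z$ proves (19).

*The recursion.* Let $\psi_k=\psi(\nu/\varepsilon_k)$, where $\psi$ is smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. As above, $\|\psi_k\|_M\lesssim1$. Fix a smooth probability density $\beta$ supported in $\{\nu\ge\varepsilon_0/2\}$. Given $g_0,\dots,g_{k-1}$, define
$$e_k=\sum_{i<k}(\nu_i-p_i\hat g_i),\qquad\varrho_k=\psi_ke_k-\Big(\int\psi_ke_k\,dy\Big)\beta,$$
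$$f_k=\nu_k+e_k-\varrho_k,\qquad g_k=f_k/p_k.$$
Here $\hat g_i$ is given by Proposition 3 with $R=R_i$ and $U=U_i$. Thus $e_k$ is the accumulated error, and $\varrho_k$ is the part of it that is postponed to later layers.

By construction $\int f_k\,dy=p_k$, and $f_k-\nu_k$ is supported in $\{\nu\ge\varepsilon_k/4\}\subset U_k$. Also $f_0=\nu_0$, and for $k\ge1$

$$f_k-\nu_k=(f_{k-1}-p_{k-1}\hat g_{k-1})+\varrho_{k-1}-\varrho_k. \tag{20}$$

We show by induction that, for $R_0$ large, each $g_k$ satisfies the hypotheses of Proposition 3 and
$$\|f_k\|_M\le C_16^k,\qquad C_1:=2+\sup_i\|\nu_i\|_M .$$
This is clear for $k=0$. Assume it for all indices below $k$.

On $\{\nu\le\varepsilon_k/2\}$ the layers $\nu_i$ with $i<k$ vanish. By (19) and Proposition 3(b), $|\partial^\alpha e_k|\le C_1R_0^{-1}6^k\nu^4$ on this set. Since $\int_{\nu\le\varepsilon_k}\nu^4\le\varepsilon_k^3$, we obtain

$$\|\varrho_k\|_M\le CR_0^{-1}\varepsilon_k^2\le1. \tag{21}$$

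Now (20) and Proposition 3(a) give $\|f_k\|_M\le C_1+5\|f_{k-1}\|_M\le C_16^k$. They also give, for $1\le i\le k$ and $j<M$,
$$\|f_i-\nu_i\|_j\le R_{i-1}^{-1}\|f_{i-1}\|_{j+1}+CR_0^{-1}\varepsilon_i^2 .$$

Start from $\|f_i\|_M\le C\varepsilon_i^{-1}$ and apply this inequality for $j=M-1,M-2,\dots$, using (18). Each step gains a factor $\varepsilon_i^{1/\ell}$ until $\nu_i$ becomes the dominant part of $f_i$. The result is
$$\|f_i-\nu_i\|_j\lesssim R_0^{-1}\,\varepsilon_i^{\min\{1+1/\ell,\ (M-j)/\ell-1\}}\qquad(i\le k,\ j<M).$$
At most $M$ steps are taken, so the constants do not depend on $k$. For $j=M/2=2\ell+1$ the exponent is $1+1/\ell$. A single large choice of $R_0$ therefore ensures

$$\|f_k-\nu_k\|_{M/2}\le\varepsilon_k/8. \tag{22}$$

By (17) and (22), $f_k\ge0$. By (18) and (22), $\|g_k\|_{M/2}\lesssim1$, which is at most $R_k$ for large $R_0$. The induction is complete.

*Conclusion.* By (21) and (22), $e_k\to0$ uniformly, and this is (16). At time $t_0$ the controller draws $k$ with probability $p_k$ and runs the law of Proposition 3 for $(g_k,R_k)$.

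Conditionally on the past up to $t_0$, the outcome has density $\nu$. This proves statements 1–3. Since $R_k^b=4^kR_0^b$ and $p_k\lesssim16^{-k}$, the series $\sum_kp_kR_k^b$ converges. Proposition 3(c) and the bound $\mathbb E|x(t_0)|^q\le C(1+\mathbb E|x(0)|^q)$ give statement 4. ∎

### B. Stationary distributions: proof of Theorem 2

*Part 1.* Let $t$ be uniformly distributed on the interval, independently of the process, and put $v(x)=\mathbb E[u(t)\mid x(t)=x]$. Itô's formula for test functions shows that $v$ solves (2). By Jensen's inequality, $\int|v|^2\mu$ is at most the mean power.

*Part 2.* The solutions of $\operatorname{div}(\mu Bv)=0$ form a closed subspace of $L^2(\mu)$. The least-norm solution $v^*_{A,Q}$ of (2) is the unique solution orthogonal to this subspace. It therefore depends linearly on $(A,Q)\in\mathcal V$.

Choose an orthonormal basis $(A_i,Q_i)$ of $\mathcal V$, with least-norm solutions $v_i^*$. By Lemma 6 there are smooth solutions $v_i$ with $\sum_i\|v_i-v_i^*\|^2_{L^2(\mu)}\le\epsilon$. Choose $\gamma>0$ so that $\gamma\sum_i\|v_i\|^2_{L^2(\mu)}\le\epsilon$.

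Let $k^*$ be the coordinate vector of the true pair $(A,Q)$ in this basis. Then

$$F_{A,Q}=\sum_ik_i^*\operatorname{div}(\mu Bv_i). \tag{23}$$

On $[0,T]$ apply Theorem 1, which yields $Q$ and an estimate $\tilde A$ of $A$. Draw an independent $n\times n$ matrix $\Xi$ with independent $\mathcal N(0,\gamma)$ entries, and set
$$k_i(T)=\langle\tilde A,A_i\rangle+\langle Q+\Xi,Q_i\rangle .$$
The pair $(x(T),k(T))$ has exactly the density $\Pi(x,k)=\mu(x)\,\mathfrak m(k)$, where $\mathfrak m$ is the density of $\mathcal N(k^*,\gamma I)$. For $t\ge T$ use

$$u=\sum_ik_iv_i(x),\qquad\dot k_i=\gamma\,\frac{\operatorname{div}(\mu Bv_i)(x)}{\mu(x)}. \tag{24}$$

The Fokker–Planck operator of the closed loop, applied to $\Pi$, gives
$$\mathfrak m\Big(F_{A,Q}-\sum_ik_i\operatorname{div}(\mu Bv_i)\Big)+\mathfrak m\sum_i(k_i-k_i^*)\operatorname{div}(\mu Bv_i),$$
which vanishes by (23).

The superposition principle [20, Theorem 2.5] states the following. If a weakly continuous curve of probability measures solves a Fokker–Planck equation on a finite interval, and the coefficients are integrable with respect to it in space and time, then the martingale problem has a solution with those marginals. It applies to the constant curve $\Pi$, because $v_i\in L^2(\mu)$ and $F_{A_i,Q_i}$ is integrable.

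The closed-loop coefficients are smooth, so solutions are unique up to explosion. Hence the strong solution does not explode, and it has law $\Pi$ at every $t\ge T$.

Finally, independence of $x(t)$ and $k(t)$, together with the orthogonality noted above, gives
$$\mathbb E|u(t)|^2=J^*(A,Q)+\Big\|\sum_ik_i^*(v_i-v_i^*)\Big\|^2_{L^2(\mu)}+\gamma\sum_i\|v_i\|^2_{L^2(\mu)}.$$
Since $|k^*|^2=|A|^2+|Q|^2$, the stated bound follows.

*Part 3.* If $v$ solves (2), testing against quadratic functions gives (3) with $X=\int xv'\mu$. Conversely, if $X$ solves (3), then the linear feedback $X'\Sigma^{-1}x$ solves (2).

For $X=\int xv'\mu$, this linear feedback is the orthogonal projection of $v$ onto the linear functions. Least-norm solutions are therefore linear. We may take $v_i=v_i^*$, and the middle term in the power vanishes. ∎

## V. Example

We take the inertial particles of [1] and add an unknown restoring force and unknown friction:
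$$dx_1=x_2\,dt+dw,\qquad dx_2=(-a_1x_1-a_2x_2+u)\,dt .$$
The constants $a_1,a_2$ are arbitrary real numbers, so the system may be unstable. The noise acts on the position, which the input reaches only through an integration. The target is the centered Gaussian used in [1], with
$$\Sigma=\begin{bmatrix}1&-1/2\\-1/2&1/2\end{bmatrix},\qquad\Sigma^{-1}=\begin{bmatrix}2&2\\2&4\end{bmatrix}.$$
Equation (3) has a unique solution. It corresponds to $u=-k_1^*x_1-k_2^*x_2$ with $k^*=(1-a_1,\,1-a_2)$.

Theorem 1 brings the particles to $\mathcal N(0,\Sigma)$ at time $T$. It also supplies gains $k(T)\sim\mathcal N(k^*,\gamma I)$, independent of $x(T)$. Identity (23) holds with $v_i=-x_i$, so the argument of Section IV-B applies, and (24) becomes
$$u=-k_1x_1-k_2x_2,\qquad\dot k_1=\gamma\,x_1(2x_1+4x_2),\qquad\dot k_2=\gamma\,\big(x_2(2x_1+4x_2)-1\big).$$

The gains never converge, yet $x(t)\sim\mathcal N(0,\Sigma)$ for all $t\ge T$ and all $a_1,a_2$. The power is
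$$(k_1^*)^2-k_1^*k_2^*+\tfrac12(k_2^*)^2+\tfrac32\gamma,$$
which exceeds the model-based minimum by exactly $3\gamma/2$.

## VI. Appendix

**Lemma 5.** *Let $u^0_i(s)=s^{n_i}/n_i!$, with $n_i=(i-1)(n+1)$ for $i=1,\dots,m$. Let $x^0$ be the noiseless response to $u^0$ from the origin, and put $\varphi^0=(x^0,u^0)$. There is $c=c(n,m)$ such that, for large $P$ and every $\theta\in\Theta_{3P}$,*
$$\int_0^{1/(2P)}\varphi^0\varphi^{0\prime}ds\ge P^{-c}I .$$

*Proof.* For a unit vector $(v,d)$ let $f=v'x^0+d'u^0$. Put $h_{i,0}=d_i$ and $h_{i,l}=v'A^{l-1}b_i$ for $l\ge1$, where $b_i$ is the $i$th column of $B$. Then
$$f^{(k)}(0)=\sum_{i:\,n_i\le k}h_{i,k-n_i}.$$

By the Cayley–Hamilton theorem, each $h_{i,l}$ with $l>n$ is a combination of $h_{i,1},\dots,h_{i,n}$ with coefficients polynomial in $A$. Let $\bar m=m(n+1)$. The map from $(h_{i,l})_{l\le n}$ to $(f^{(k)}(0))_{k<\bar m}$ is thus unit lower triangular with polynomial entries, and so is its inverse.

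The squared norm of $(h_{i,l})_{l\le n}$ is $|d|^2+|v'\mathcal C|^2\ge P^{-c}$. For $h\le1$, the Taylor polynomial of $f$ of degree $\bar m-1$ therefore has $L^2(0,h)$ norm at least $P^{-c}h^{\bar m-1/2}$. The remainder has norm at most $P^ch^{\bar m+1/2}$. Take $h=P^{-2c-2}$. ∎

**Lemma 6.** *Let $\mu$ be positive and regular, and let $(A,Q)\in\mathcal V$. The least-norm solution $v^*$ of (2) is an $L^2(\mu)$-limit of smooth solutions.*

*Proof.* Choose orthonormal coordinates in which the range of $B$ is spanned by the first $r$ axes. Put $j=\mu Bv^*$, so that $v^*=B^+j/\mu$, with $B^+$ the pseudoinverse. The function $F=F_{A,Q}$ is of Schwartz class.

If $r=1$, then $\partial_1j=F$ and $j\in L^1$ force $j=\int_{-\infty}^{x_1}F$, which is smooth.

Let $r\ge2$, and write $j=j^0+h$ with $j^0=(\int_0^{x_1}F,0,\dots,0)$. Then $h\in L^2_{\rm loc}$ is divergence free. Let $\bar f$ denote the average of $f$ in $x_r$ against a fixed smooth bump. Let $\mathcal If$ be the antiderivative of $f$ in $x_r$ whose average is zero. With $e_a$ the coordinate vectors, set
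$$\omega=\sum_{a<r}(\mathcal Ih_a)(e_ae_r'-e_re_a')+\Big(\int_0^{x_1}\bar h_r\Big)(e_re_1'-e_1e_r').$$
This field is antisymmetric and locally square integrable. Its row-wise divergence is $h$, because $-\sum_{a<r}\partial_a\mathcal Ih_a=h_r-\bar h_r$.

Take a locally finite smooth partition of unity $\{\psi_i\}$ with compact supports. The fields $\operatorname{div}(\psi_i\omega)$ are square integrable, compactly supported and divergence free. They take values in the range of $B$ and sum to $h$.

Mollify the $i$th field with error at most $2^{-i}\epsilon$ in $L^2(1/\mu)$, keeping the supports locally finite. Adding the results to $j^0$ gives a smooth field $\tilde j$ with $\operatorname{div}\tilde j=F$. Then $B^+\tilde j/\mu$ is a smooth solution of (2) within $C\epsilon$ of $v^*$. ∎
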